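# Normal cones of bounded-rank tensors and the exact threshold for spurious stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Peng, and Yuan showed that every normal cone of a Tucker tensor variety is a linear space, and designed first-order methods that accumulate at stationary points. We ask how large the union of these spaces is. The answer is determined by the retraction-free directions. Let $D$ be the dimension of the variety, and let $\ell$ be the largest dimension of a subspace obtained by varying only the core or only one factor. If each unfolding of the core is at least three times as wide as it is tall, the union has codimension exactly $c=\max\{1,2\ell-D\}$, for all tensor sizes. This extends the Gelfand–Kapranov–Zelevinsky criterion for hyperdeterminants to higher Tucker rank. It also shows that $c$ is the largest number of generic linear measurements for which every stationary point of every convex loss is a global minimizer. For cubical tensors of order $d$, size $n$, and rank $(r,\dots,r)$, the corresponding threshold for local minimizers lies within $r^d$ of $nr$.

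## 1. Introduction

Let $\mathbb E=\mathbb R^{n_1\times\cdots\times n_d}$, and consider the problem

$$\min\ f(X)\quad\text{s.t.}\quad X\in\mathcal M_{\le\mathbf r}:=\{X\in\mathbb E:\operatorname{rank}_{\rm tc}(X)\le\mathbf r\},\tag{1.1}$$

where $\operatorname{rank}_{\rm tc}$ is the Tucker rank. A feasible point $X$ is *stationary* if $-\nabla f(X)$ lies in the normal cone $\mathrm N_X$, the polar of the tangent cone. Gao, Peng, and Yuan [1] computed $\mathrm N_X$ at every point and gave two methods whose accumulation points are stationary. One of them, rfGRAP-R, searches only along straight lines contained in $\mathcal M_{\le\mathbf r}$.

We study the set of all gradients that can occur at stationary points,

$$\mathcal N:=\bigcup_{X\in\mathcal M_{\le\mathbf r}}\mathrm N_X .$$

Its size decides how much stationarity guarantees. Suppose that $f=h\circ\mathcal A$, where $\mathcal A:\mathbb E\to\mathbb R^m$ is linear and $h$ is convex. Every gradient then lies in the range of $\mathcal A^*$. If this range meets $\mathcal N$ only at zero, no stationary point is *spurious*: all of them are global minimizers.

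**Related work and motivation.** The Zariski closure of the union of the normal spaces at smooth points is the *dual variety*. For matrices of rank at most $r$, it has codimension $r(r+|n_1-n_2|)$ [2, Ch. 1]. For rank-one tensors, it is a hypersurface, defined by the hyperdeterminant, exactly when $2(n_k-1)\le\sum_j(n_j-1)$ for all $k$ [2, Ch. 14]. Weyman and Zelevinsky [3] extended this criterion to products of varieties; see the survey [4]. We know of no formula for general Tucker rank.

In optimization, dimension counts exclude spurious second-order critical points of generic Burer–Monteiro problems [5, 6], and Waldspurger and Waters [7] showed that the resulting rank bound is essentially sharp. A different line of work obtains sharp guarantees for matrices under restricted isometry [8, 9]. These results do not cover Tucker tensors, where three difficulties arise.

1. A general core has no normal form, so the computation cannot be reduced to one explicit point.
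2. The variety can contain lines along which two factors move together.
3. Cores that are rank deficient in some modes impose fewer conditions on a normal vector, and could spoil the expected dimension count.

**Contribution.** Put $R=\prod_kr_k$, $r_{-k}=R/r_k$, and

$$D=R+\sum_kr_k(n_k-r_k),\qquad \ell=\max\{R,n_1r_1,\dots,n_dr_d\},\qquad c=\max\{1,2\ell-D\}.$$

We prove that $\operatorname{codim}\mathcal N=c$ (Theorem 3.6) whenever

$$r_{-k}\ge3r_k\quad\text{for all }k.\tag{A}$$

The sizes $n_k$ are unrestricted. Condition (A) holds for every rank $(r,\dots,r)$ with $r\ge2$ and $d\ge3$, except $(2,2,2)$, for which the dual variety does not obey the formula. The inequality $\operatorname{codim}\mathcal N\ge c$ is the classical count for varieties swept out by linear spaces. The new part is the reverse inequality.

It follows that generic problems with $m\le c$ have no spurious stationary points, whereas for every $m>c$ an open set of noiseless least-squares problems has them (Theorem 4.2). For square matrices, the dual codimension is $r^2$ regardless of size. For the $400\times400\times400$ tensors used in [1], $c=1$ for $3\le r\le33$, and $c=1972$ for $r=34$. We also locate the threshold for spurious local minimizers (Theorem 4.4).

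**Organization.** Section 2 proves the lower bound and reduces the upper bound to the rank of a Hessian. Section 3 computes that rank. Section 4 gives the consequences for optimization, and Section 5 concludes.

## 2. Normal cones and retraction-free subspaces

### 2.1. Notation

We write $X_{(k)}$ for the mode-$k$ unfolding, $\operatorname{ten}_{(k)}$ for its inverse, and $\times_k$ for the mode-$k$ product. Throughout, $1\le r_k\le\min\{n_k,r_{-k}\}$ and $\mathbf r\ne(n_1,\dots,n_d)$. Set

$$p_k=n_k-r_k,\qquad s_k=r_{-k}-r_k .$$

The tensors of Tucker rank exactly $\mathbf a$ form a manifold $\mathcal M_{\mathbf a}$. The manifold $\mathcal M_{\mathbf r}$ has dimension $D$ and is open in $\mathcal M_{\le\mathbf r}$, and its normal space at $X$ is $\mathrm N_X$.

Dimensions of real sets are meant in the semialgebraic sense. Over $\mathbb C$, the pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly. *Generic* means outside a proper algebraic subset.

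### 2.2. A lower bound on the codimension

Let $U_j\subseteq\mathbb R^{n_j}$ be subspaces of dimension $r_j$.

- A *flat of type $0$* is a space $U_1\otimes\cdots\otimes U_d$. Its dimension is $\ell_0=R$.
- A *flat of type $k\ge1$* is a space $\mathbb R^{n_k}\otimes V$, where $V\subseteq\bigotimes_{j\ne k}U_j$ and $\dim V=r_k$. Its dimension is $\ell_k=n_kr_k$.

Flats are contained in $\mathcal M_{\le\mathbf r}$, and every feasible point lies in a flat of each type. The retraction-free steps of [1, 10], which originate in the matrix method of [11], move along flats.

Adding dimensions of Grassmannians shows that the flats of type $k$ are parametrized by a compact manifold of dimension $D-\ell_k$. Let $\mathcal Z_k$ be the union of their orthogonal complements.

**Proposition 2.1.** *For $k=0,\dots,d$, we have $\mathcal N\subseteq\mathcal Z_k$ and $\operatorname{codim}\mathcal Z_k\ge2\ell_k-D$. Moreover, $\operatorname{codim}\mathcal N\ge c$.*

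*Proof.* A flat through $X$ lies in the tangent cone at $X$, so it is orthogonal to $\mathrm N_X$. Also $\dim\mathcal Z_k\le(\dim\mathbb E-\ell_k)+(D-\ell_k)$.

It remains to show that $\operatorname{codim}\mathcal N\ge1$. For $\mathbf a\ne0$, consider the pairs $(X,G)$ with $X\in\mathcal M_{\mathbf a}$, $\|X\|=1$, and $G$ normal to $\mathcal M_{\mathbf a}$ at $X$. They form a set of dimension $\dim\mathbb E-1$. Scaling $X$ does not change the normal space, and $\mathrm N_0=\{0\}$. Hence the projections of these finitely many sets cover $\mathcal N$. ∎

### 2.3. The Hessian of a normal vector

Let $C$ be an $r_1\times\cdots\times r_d$ tensor of Tucker rank $\mathbf r$, and let $X\in\mathbb E$ be $C$ padded with zeros. A chart of $\mathcal M_{\mathbf r}$ at $X$ is

$$\varphi(\xi)=(C+\dot C)\times_{k=1}^d\begin{bmatrix}I\\E_k\end{bmatrix},\qquad \xi=(\dot C,E_1,\dots,E_d),\quad E_k\in\mathbb R^{p_k\times r_k}.$$

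Split $G\in\mathbb E$ into blocks according to the set of modes $k$ whose index exceeds $r_k$. Write $G_\emptyset$ for the leading block, $G_k\in\mathbb R^{p_k\times r_{-k}}$ for the mode-$k$ unfolding of the block $\{k\}$, and $G_{jk}$ for the block $\{j,k\}$. Expanding $\langle G,\varphi(\xi)\rangle$ shows that $G\in\mathrm N_X$ if and only if

$$G_\emptyset=0,\qquad G_kC_{(k)}^\top=0\quad\text{for all }k.\tag{2.1}$$

The quadratic part of the expansion is

$$\psi(\xi)=\sum_k\langle G_k,E_k\dot C_{(k)}\rangle+\sum_{j<k}\langle G_{jk},C\times_jE_j\times_kE_k\rangle .$$

Its radical $K$, the kernel of its Hessian, is given by

$$\sum_k\operatorname{ten}_{(k)}(E_k^\top G_k)=0,\tag{2.2}$$

$$G_k\dot C_{(k)}^\top+\sum_{j\ne k}(G_{jk})_{(k)}(C\times_jE_j)_{(k)}^\top=0\quad\text{for all }k.\tag{2.3}$$

The next lemma is a form of Katz's dimension formula; see [2, Ch. 1].

**Lemma 2.2.** *If a real pair $(C,G)$ satisfies (2.1), then $\operatorname{codim}\mathcal N\le\dim K$.*

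*Proof.* The normal bundle of $\mathcal M_{\mathbf r}$ has dimension $\dim\mathbb E$ and is locally defined by $\mathrm D\varphi(\xi)^\top G=0$. Differentiating this equation identifies $K$ with the kernel of the differential of the projection $(\xi,G)\mapsto G$. The image of that projection lies in $\mathcal N$. ∎

Let $\mathcal P$ be the set of *complex* pairs $(C,G)$ satisfying (2.1), with $C$ of Tucker rank $\mathbf r$. It is a vector bundle, defined over $\mathbb R$, on a Zariski open subset of an affine space. Thus $\mathcal P$ is irreducible and its real points are Zariski dense. It therefore suffices to bound $\dim K$ at a generic point of $\mathcal P$.

## 3. Dimension of the union of normal cones

In this section we work over $\mathbb C$ and assume (A). We first show that the radical moves at most one factor. We then count the solutions of the remaining equations.

### 3.1. Reduction to one factor

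The following statement is posed as Conjecture 1.4 in the preprint [12]. It is a short consequence of a theorem of Schofield, and we claim no priority for the deduction.

**Lemma 3.1.** *Let $r_1^2+r_2^2\le\tau r_1r_2$ and $t_1,t_2\ge1$. For generic $B_i\in\mathbb C^{t_2\times t_1}$ and $C_i\in\mathbb C^{r_2\times r_1}$, the matrix $\Phi=\sum_{i=1}^\tau B_i\otimes C_i$ has rank $\min\{t_1r_1,t_2r_2\}$.*

*Proof.* By transposition, assume $t_1r_1\ge t_2r_2$. Since $r_1\le\tau r_2$, we have $t_2\le\tau t_1$.

Consider the quiver with $\tau$ arrows from vertex 1 to vertex 2. Its Euler form is $\chi(\alpha,\beta)=\alpha_1\beta_1+\alpha_2\beta_2-\tau\alpha_1\beta_2$. Schofield's theorem [13, Theorem 5.4], restated in [14, Theorem 2.19], says that generic representations $V,W$ of dimensions $\alpha,\beta$ satisfy

$$\dim\operatorname{Ext}(V,W)=\max_{\beta'}\{-\chi(\alpha,\beta')\},$$

where $\beta'$ ranges over the dimension vectors of quotients of a generic $W$.

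Take $\alpha=(t_1,\tau t_1-t_2)$, $\beta=(r_1,r_2)$, and $W=(C_i)$. For generic $V$, the combined map $\mathbb C^{t_1}\otimes\mathbb C^\tau\to\mathbb C^{\alpha_2}$ is onto. Hence $V$ has a resolution $0\to P_2^{t_2}\to P_1^{t_1}\to V\to0$ by the indecomposable projectives, given by some matrices $B_i$. Applying $\operatorname{Hom}(\cdot,W)$ gives $\operatorname{Ext}(V,W)=\operatorname{coker}\Phi$.

Suppose a generic $W$ has a subrepresentation of dimension $(x_1r_1,x_2r_2)$. Comparing the dimension of the two Grassmannians with the number of conditions on $W$ yields

$$r_1^2x_1(1-x_1)+r_2^2x_2(1-x_2)\ge\tau r_1r_2\,x_1(1-x_2).$$

If $x_1>x_2$, the left side is smaller than $(r_1^2+r_2^2)x_1(1-x_2)$, which is impossible. So $x_1\le x_2$, and the quotient satisfies

$$\chi(\alpha,\beta')=t_1r_1(1-x_1)-t_2r_2(1-x_2)\ge0.$$

Therefore $\Phi$ is onto. ∎

**Proposition 3.2.** *At a generic point of $\mathcal P$, there is a mode $k$ such that every $\xi\in K$ has $E_j=0$ for all $j\ne k$.*

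*Proof.* A vector space is not a finite union of proper subspaces. It therefore suffices to show that each $\xi\in K$ has at most one nonzero $E_j$.

**Step 1: $C\times_jE_j\times_kE_k=0$ for $j\ne k$.** Otherwise, some quadratic form $\psi'=\langle G'_{jk},C\times_jE_j\times_kE_k\rangle$ is nonzero at $\xi$. The block $G_{jk}$ is unconstrained, so $\psi+t\psi'$ also comes from a point of $\mathcal P$. On the span of $\xi$ and a complement of $K$, its determinant is a nonzero multiple of $t$, up to $O(t^2)$. Its rank thus exceeds that of $\psi$ for small $t\ne0$. This contradicts the maximality of the generic rank.

**Step 2: at most two of the $E_j$ are nonzero.** Suppose $E_1,E_2,E_3\ne0$, and choose a nonzero row of each. By Step 1, contracting $C$ with any two of these rows gives zero. For fixed rows, this imposes at least $r_1+r_2+r_3-2$ independent linear conditions on $C$, as one sees by taking coordinate vectors. Up to scale, the rows depend on only $r_1+r_2+r_3-3$ parameters. A generic $C$ therefore admits no such rows.

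**Step 3: two cannot be nonzero.** Suppose exactly $E_1$ and $E_2$ are nonzero, with row spaces $A_1,A_2$. Merge the other modes into one of size $\tau=R/(r_1r_2)$. By (2.2),

$$Z:=\operatorname{ten}_{(1)}(E_1^\top G_1)=-\operatorname{ten}_{(2)}(E_2^\top G_2)\in A_1\otimes A_2\otimes\mathbb C^\tau .$$

By Step 1, $C$ belongs to $\Lambda:=(A_1\otimes A_2\otimes\mathbb C^\tau)^\perp$. Consider the map

$$\mathrm{GL}_{r_1}\times\mathrm{GL}_{r_2}\times\Lambda\to\mathbb C^{r_1\times r_2\times\tau},\qquad(B_1,B_2,C')\mapsto C'\times_1B_1\times_2B_2 .$$

Its set of critical values depends only on $\dim A_1$ and $\dim A_2$, and lies in a proper subvariety by Sard's theorem. Thus the generic core $C$ is a regular value. This means that $\Lambda$ and the tensors $C\times_1B_1$, $C\times_2B_2$ span the whole core space. The tensor $Z$ is orthogonal to $\Lambda$, and by (2.1) to the other tensors as well. Hence $Z=0$, so the columns of $E_k$ lie in $W_k:=\ker G_k^\top$ for $k=1,2$.

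Now consider the bilinear form

$$b(E_1',E_2')=\langle G_{12},C\times_1E_1'\times_2E_2'\rangle,\qquad E_k'\in W_k\otimes\mathbb C^{r_k}.$$

Pairing (2.3) with $E_k'$ removes its first term. This gives $b(\cdot,E_2)=0$ and $b(E_1,\cdot)=0$, so $b$ has both a left and a right kernel.

On the other hand, the matrix of $b$ has the form in Lemma 3.1. The $C_i$ are the slices of $C$, and the $B_i$ are the slices of the unconstrained block $G_{12}$ restricted to $W_1\times W_2$. Condition (A) gives $r_1^2+r_2^2\le\tau r_1r_2$. So $b$ generically has maximal rank, a contradiction. ∎

### 3.2. Rank-deficient cores

Among $r_1\times\cdots\times r_d$ tensors, those of Tucker rank $\mathbf a$, if any exist, have codimension

$$\kappa(\mathbf a)=R-\prod_ka_k-\sum_ka_k(r_k-a_k).$$

The next inequality treats all patterns of deficient modes at once.

**Lemma 3.3.** *Let $\mathbf a\le\mathbf r$, $\mathbf a\ne\mathbf r$, be the Tucker rank of a nonzero tensor. Put $x_k=a_k/r_k$, choose $j$ with $x_j$ minimal, and let $y=\min_{k\ne j}x_k$. Then*

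$$\kappa(\mathbf a)>(R+\epsilon)(1-y)+(R-r_j^2)(y-x_j)\qquad\text{for }0\le\epsilon<r_j,\tag{3.1}$$

$$\kappa(\mathbf a)>(R+\epsilon)(1-y)\qquad\text{for }0\le\epsilon<\max_kr_k.\tag{3.2}$$

*Proof.* Order the modes so that $j=1$ and $x_1\le\cdots\le x_d$. Put $\rho_k=r_k^2/R\le1/3$, $u=1-x_2$, and $v=x_2-x_1$. Note that $u+v>0$.

The inequality $a_k\le\prod_{i\ne k}a_i$ gives $\rho_kx_k\le x_1\cdots x_{k-1}$. Hence all terms are nonnegative in the telescoping identity

$$\kappa(\mathbf a)/R=\sum_k(1-x_k)(x_1\cdots x_{k-1}-\rho_kx_k).$$

Keeping the first two terms and rearranging, we obtain

$$\kappa(\mathbf a)/R\ge u+(1-\rho_1)v+\rho_1v^2+u\eta,\qquad\eta:=(1-2\rho_1)x_1+(\rho_1-\rho_2)x_2.\tag{3.3}$$

Since

$$\eta-\rho_1x_1=(1-3\rho_1)(x_1-\rho_2x_2)+\rho_1(1-3\rho_2)x_2\ge0,$$

we have $R\eta\ge r_1a_1\ge r_1$. The left side of (3.1) therefore exceeds the right side by at least $r_1^2v^2+u(r_1-\epsilon)>0$.

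If $u=0$, then (3.2) follows from (3.1). If $u>0$, use $v\ge uv$ in (3.3), together with

$$\eta+(1-\rho_1)v=(1-\rho_2)x_2-\rho_1x_1\ge x_2/3.$$

This gives $\kappa(\mathbf a)\ge u(R+Rx_2/3)$. Finally, $Rx_2/3\ge R/(3r_2)\ge\max_kr_k$ by (A). ∎

For a linear space $L$ of tensors, let $L_{\mathbf a}$ denote its elements of Tucker rank $\mathbf a$.

**Lemma 3.4.** *Let $L$ be an $e$-dimensional space of tensors of Tucker rank at most $\mathbf r$, with $L_{\mathbf r}\ne\emptyset$. Let $q_k\ge0$ be integers and $w=\sum_kq_kr_k$. Suppose that*

$$\operatorname{codim}_LL_{\mathbf a}>\sum_kq_k(r_k-a_k)\tag{3.4}$$

*for every nonempty $L_{\mathbf a}$ with $\mathbf a\notin\{0,\mathbf r\}$. Then there are matrices $\Gamma_k$ with $q_k$ rows such that the space*

$$\{Y\in L:\Gamma_kY_{(k)}^\top=0\text{ for all }k\}$$

*meets $L_{\mathbf r}$ and has dimension at most $\max\{1,e-w\}$.*

*Proof.* Let $g$ be the dimension of the space of tuples $\Gamma=(\Gamma_k)$. Let $\mathcal I$ consist of the pairs $(Y,\Gamma)$ in which $Y\ne0$ is a solution. It is defined by $w$ equations, so each of its components has dimension at least $e+g-w$.

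A tensor in $L_{\mathbf a}$ imposes exactly $\sum_kq_ka_k$ linear conditions on $\Gamma$. By (3.4), the part of $\mathcal I$ over each $L_{\mathbf a}$ with $\mathbf a\ne\mathbf r$ has dimension less than $e+g-w$. The part over $L_{\mathbf r}$ is therefore dense. It is a vector bundle over an irreducible base, so $\mathcal I$ is irreducible of dimension $e+g-w$.

The image of $\mathcal I$ under $(Y,\Gamma)\mapsto\Gamma$ is the locus where a $w\times e$ matrix, linear in $\Gamma$, has rank less than $e$. This is the linear preimage of a cone of codimension $\max\{0,w-e+1\}$, so its codimension is at most that number. The fiber through a generic point of $\mathcal I$ thus has dimension at most $\max\{1,e-w\}$. ∎

### 3.3. The dimension formula

**Proposition 3.5.** *At a generic point of $\mathcal P$, we have $\dim K\le c$.*

*Proof.* Let $K^{(k)}$ be the part of $K$ on which $E_j=0$ for all $j\ne k$. By Proposition 3.2, $K=K^{(k)}$ for some $k$.

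The rows of $G_k$ are generic vectors in $\ker C_{(k)}$, which has dimension $s_k$. If $p_k\le s_k$, they are independent, and (2.2) forces $E_k=0$ as well. In that event $K=K^{(j)}$ for every $j$. Hence one of the two cases below applies. In each case, upper semicontinuity of kernel dimensions allows us to verify the bound at a single point of $\mathcal P$.

**Case 1: $p_k\le s_k$ for all $k$.** Here $K$ is the space of cores $\dot C$ with $G_k\dot C_{(k)}^\top=0$ for all $k$. We apply Lemma 3.4 to the whole core space, so $e=R$.

If $\sum_kp_kr_k\le R$, take $q=p$ and $\epsilon=0$. Otherwise, take a minimal $q\le p$ with $w\ge R$, and put $\epsilon=w-R$. In both situations $w\le R+\epsilon$, and $\epsilon<r_k$ whenever $q_k>0$. In the notation of Lemma 3.3,

$$\sum_kq_k(r_k-a_k)\le(R+\epsilon)(1-y)+q_jr_j(y-x_j).$$

If $q_j=0$, then (3.4) follows from (3.2). If $q_j>0$, it follows from (3.1), because $q_jr_j\le s_jr_j=R-r_j^2$.

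Take $C$ to be the solution of rank $\mathbf r$ supplied by the lemma, and $G_k$ to be $\Gamma_k$ padded with zero rows. We obtain the bound $\max\{1,R-\sum_kp_kr_k\}=\max\{1,2R-D\}\le c$.

**Case 2: after relabeling, $K=K^{(1)}$ and $p_1>s_1$.** Fix a generic $C$, and let $V$ be the row space of $C_{(1)}$. Choose $G_1$ with its first $p_1-s_1$ rows zero and its remaining rows a basis of $\ker C_{(1)}$.

On $K^{(1)}$, equation (2.2) says that the last $s_1$ rows of $E_1$ vanish. Equation (2.3) for $k=1$ says that the rows of $\dot C_{(1)}$ lie in $V$. Stack $\dot C$ and the first $p_1-s_1$ slices of $C\times_1E_1$ along mode 1. This identifies the solutions of these two equations with the tensors

$$Y\in\mathbb C^z\otimes V,\qquad z=n_1-s_1>r_1 .$$

The remaining equations read $\Gamma_kY_{(k)}^\top=0$ for $k\ge2$, where $\Gamma_k$ is assembled from $G_k$ and $G_{1k}$. The only restriction (2.1) places on $\Gamma_k$ is that $C$, padded with zero slices, be a solution.

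Put $q_1=0$ and $q_k=p_k$ for $k\ge2$. Put $z'=\max\{z,\lfloor w/r_1\rfloor\}$ and $\epsilon=r_1-1$, so that $w\le z'r_1+\epsilon$. We verify (3.4) for $L=\mathbb C^{z'}\otimes V$.

For $Y\in L_{\mathbf a}$, the row space $V'$ of $Y_{(1)}$ has dimension $a_1$. It lies in $V\cap(A_2\otimes\cdots\otimes A_d)$ for some subspaces $A_k$ of dimension $a_k$. With $V$ allowed to vary, the tuples $(A_2,\dots,A_d,V',V)$ form a variety of dimension

$$\sum_{k\ge2}a_k(r_k-a_k)+\Big(\prod_ka_k-a_1^2\Big)+(r_1-a_1)s_1 .$$

Subtracting the dimension $r_1s_1$ of the Grassmannian of spaces $V$ leaves

$$\delta=R(1-x_1)-\kappa(\mathbf a).$$

Since $V$ is generic, $L_{\mathbf a}$ is empty if $\delta<0$, and otherwise has dimension at most $z'a_1+\delta$.

If the index $j$ in Lemma 3.3 is not 1, then $y\le x_1$, and (3.2) gives $\delta<0$. If $j=1$, then (3.1) gives $\delta<r_1^2(y-x_1)-\epsilon(1-y)$. Using $z'\ge r_1$, we get

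$$\operatorname{codim}_LL_{\mathbf a}\ge z'r_1(1-x_1)-\delta>(z'r_1+\epsilon)(1-y)\ge\sum_kq_k(r_k-a_k).$$

Lemma 3.4 now supplies a solution space of dimension at most

$$\max\{1,z'r_1-w\}=\max\{1,zr_1-w\}=\max\{1,2n_1r_1-D\}\le c .$$

It contains a tensor $C\times_1F$ with $F$ of rank $r_1$. A change of basis in $\mathbb C^{z'}$ turns this tensor into $C$ padded with zeros. Restricting the equations to tensors supported on the first $z$ slices gives the required point of $\mathcal P$. ∎

**Theorem 3.6.** *Under (A), the set $\mathcal N$ and the dual variety of $\mathcal M_{\le\mathbf r}$ both have codimension $c=\max\{1,2\ell-D\}$. In particular, the dual variety is a hypersurface if and only if $2\ell\le D+1$.*

*Proof.* At a generic real point of $\mathcal P$, Proposition 2.1, Lemma 2.2, and Proposition 3.5 give

$$c\le\operatorname{codim}\mathcal N\le\dim K\le c .$$

Every point of the complex normal bundle can be moved into $\mathcal P$ by changes of basis. Hence the projection onto the dual variety also has generic corank $c$. ∎

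**Remark 3.7.** The formula reproduces the classical results for matrices and rank-one tensors, although (A) fails there. However, the factor 3 in (A) cannot be replaced by 2. A generic complex $2\times2\times2$ core is a sum of two rank-one tensors, and each summand solves (2.2)–(2.3) with all $E_k=0$. The dual variety for $\mathbf r=(2,2,2)$ thus has codimension at least 2, whereas $c=1$ for $n_1=n_2=n_3=4$.

## 4. Global optimality under linear measurements

We return to real tensors and to $f=h\circ\mathcal A$, with $h:\mathbb R^m\to\mathbb R$ convex and differentiable. The counterexamples will be noiseless recovery problems,

$$f(X)=\tfrac12\|\mathcal A(X-X^\star)\|^2,\qquad 0\ne X^\star\in\mathcal M_{\le\mathbf r}.\tag{4.1}$$

As in [5], the positive statements rest on dimension counts. As in [7], the negative ones come from planting a critical point that survives perturbation.

### 4.1. Stationary points

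**Lemma 4.1.** *Fix $X^\star$ as in (4.1). Let $X\in\mathcal M_{\mathbf r}$ and $0\ne G\in\mathrm N_X$ have quadratic form $\psi$. Let $T'$ be a subspace of the tangent space $T$ at $X$, of codimension less than $m$ in $T$.*

*After applying an orthogonal transformation in each mode to $(X,G,T')$, there is a positive semidefinite form $\phi$ on $T$, with kernel $T'$, such that the following holds. For every $t>0$, some $\mathcal A$ makes $X$ a critical point of (4.1) on $\mathcal M_{\mathbf r}$, with positive value and quadratic part $\psi+t\phi$.*

*Proof.* Orthogonal matrices span all matrices, so the transforms of $G$ span $\mathbb E$. They are also closed under negation. We may therefore assume $\langle G,X^\star\rangle=-\alpha^{-2}$ with $\alpha>0$.

Since $X\in T$ and $G\perp T$, we have $X-X^\star\notin T$. Choose $A_2,\dots,A_m$ orthogonal to $X-X^\star$ whose common kernel in $T$ is $T'$. Let $\mathcal A$ have rows $\alpha G,\sqrt tA_2,\dots,\sqrt tA_m$. Then $\nabla f(X)=G$ and $f(X)=\alpha^{-2}/2$. The quadratic part at $X$ is $\psi(\xi)+\frac t2\sum_i\langle A_i,\xi\rangle^2$. ∎

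**Theorem 4.2.** *Assume (A).*

1. *If $m\le c$, then for generic $\mathcal A$ and every convex differentiable $h$, all stationary points of (1.1) are global minimizers.*
2. *If $m>c$, then for every nonzero $X^\star\in\mathcal M_{\le\mathbf r}$ there is a nonempty open set of operators $\mathcal A$ for which (4.1) has a spurious stationary point.*

*Proof.* For a fixed unit vector $\lambda$, the condition $\mathcal A^*\lambda\in\mathcal N$ has codimension $c$ in the space of operators. The unit sphere has dimension $m-1<c$, so a generic $\mathcal A$ satisfies this condition for no $\lambda\ne0$. Stationarity then forces $\nabla h(\mathcal AX)=0$. This proves the first claim.

For the second, choose a real point of $\mathcal P$ with $G\ne0$ and $\dim K=c$. Apply Lemma 4.1 with $T'$ a complement of $K$. The form $\psi+t\phi$ is the direct sum of $\psi|_{T'}$ and $t\phi|_K$, so it is nondegenerate. By the implicit function theorem, the critical point persists for all nearby $\mathcal A$. Its value remains positive, while $f(X^\star)=0$. ∎

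Rank-deficient points allow more measurements. If $I$ is the set of deficient modes of $X$, then [1, §3.1] shows that $\mathrm N_X$ is orthogonal to $\bigotimes_{k\in I}\mathbb R^{n_k}\otimes\bigotimes_{k\notin I}U_k$, where $U_k$ is the column space of $X_{(k)}$. By the same count, for generic $\mathcal A$ all such stationary points are global minimizers when

$$m\le\prod_{k\in I}n_k\prod_{k\notin I}r_k-\sum_{k\notin I}p_kr_k .$$

### 4.2. Convergence of the retraction-free method

**Corollary 4.3.** *Let $m\le2\ell-D$ and let $\mathcal A$ be generic. Then $\mathcal A$ maps every flat of dimension $\ell$ onto $\mathbb R^m$. If $h$ is strongly convex with Lipschitz gradient, the function values of rfGRAP-R, run with a fixed initial stepsize, converge linearly to the global minimum from every initial point.*

*Proof.* For $\ell_k=\ell$, apply the first argument of Theorem 4.2 to $\mathcal Z_k$ instead of $\mathcal N$. By compactness, there is $\gamma>0$ such that $\|P_L\mathcal A^*\lambda\|\ge\gamma\|\lambda\|$ for all $\lambda$ and all flats $L$ of type $k$. This proves surjectivity.

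Let $\sigma(X)$ be the norm of the projection of $-\nabla f(X)$ onto the tangent cone. The cone contains a flat of type $k$. If $\mu$ is the modulus of strong convexity, it follows that

$$\sigma(X)^2\ge\gamma^2\|\nabla h(\mathcal AX)\|^2\ge2\mu\gamma^2\big(f(X)-\min h\big).$$

The current iterate is always among the candidates of rfGRAP-R. The angle condition and stepsize bound of [1, §§3.2, 5.2] therefore give a decrease of at least $\theta\sigma(X)^2$ per iteration, with $\theta>0$ independent of $X$. ∎

Under (A) and for $m\ge2$, Theorem 4.2 shows that this is the only way to exclude spurious stationary points generically. They are absent precisely when any vector of measurements can be fitted, from any feasible point, by one retraction-free step.

### 4.3. Local minimizers

The points constructed in Theorem 4.2 may be saddles. For fixed rank and large size, spurious local minimizers first appear much later. Condition (A) is not needed here.

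**Theorem 4.4.** *Let $d\ge3$, $n_k=n$, and $r_k=r<n$ for all $k$.*

1. *If $m\le nr-r^d$, then for generic $\mathcal A$ and every convex differentiable $h$, all local minimizers of (1.1) are global.*
2. *If $m\ge nr+r^d$, then for every nonzero $X^\star\in\mathcal M_{\le\mathbf r}$ there is a nonempty open set of operators for which (4.1) has a strict local minimizer that is not global.*

*Proof.* Suppose $X$ is a local minimizer with $\lambda=\nabla h(\mathcal AX)\ne0$, and put $G=\mathcal A^*\lambda$. Choose a flat $L$ of type 1 through $X$, with subspaces $U_2,\dots,U_d$. Since $G\perp L$, the restriction $\mathcal A|_L$ has rank at most $m-1$. Its kernel therefore contains a subspace $\Xi$ of dimension $t=nr-m+1>r^d$.

For small $Y\in\Xi$, the point $X+Y$ is again a local minimizer, with the same gradient $G$. Multiplying by a matrix in any mode preserves feasibility. Hence $G$ is orthogonal to $(X+Y)\times_kB$, and so to $Y\times_kB$, for all $k$ and $B$.

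For $k\ge2$, let $V_k$ be the sum of the row spaces of $Y_{(k)}$ over $Y\in\Xi$. Since $\Xi\subseteq U_k\otimes V_k$, we have $\dim V_k\ge t/r$. The tensor $G$ is orthogonal to $L$ and to each $U_k^\perp\otimes V_k$, and these spaces are mutually orthogonal.

Use an orthonormal basis of $\mathbb R^m$ that starts with $\lambda/\|\lambda\|$. The first row of $\mathcal A$ annihilates the spaces just listed, and the other rows annihilate $\Xi$. This imposes at least

$$nr+(d-1)(n-r)t/r+t(m-1)$$

independent conditions on $\mathcal A$. The data $(\lambda/\|\lambda\|,L,\Xi)$, including the $U_k$, depend on $(m-1)+(D-nr)+t(m-1)$ parameters. The number of conditions exceeds this by at least

$$t-r^d+r^2+(d-1)(n-r)(t/r-r)>0 .$$

A generic $\mathcal A$ thus admits no such $X$, which proves the first claim.

For the second, take $C=\sum_{i=1}^re_i^{\otimes d}$ and $G_{jk}=-I_{n-r}\otimes\sum_ie_i^{\otimes(d-2)}$, with all other blocks of $G$ zero. Then

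$$\psi=-\sum_{j<k}\langle E_j,E_k\rangle=\tfrac12\sum_k\|E_k\|^2-\tfrac12\Big\|\sum_kE_k\Big\|^2 .$$

This form is positive definite on $T'=\{\dot C=0,\ \sum_kE_k=0\}$, whose codimension is $r^d+r(n-r)<m$. The form $\psi+t\phi$ of Lemma 4.1 is therefore positive definite for large $t$. The resulting strict local minimizer has positive value and persists under perturbation of $\mathcal A$. ∎

## 5. Conclusion and perspectives

Under (A), the codimension of the union of normal cones is determined by the largest flat. It exceeds one only when that flat occupies more than half of the tangent space, and it is the exact number of generic measurements up to which stationarity implies global optimality. For cubical tensors of fixed rank satisfying (A) and large size $n$, spurious stationary points can already occur at $m=2$, while spurious local minimizers first occur at $m=nr+O(1)$.

Two questions remain open here. We have not classified the exceptions among ranks that violate (A). Also, above the thresholds we prove failure on an open set of operators, hence with positive probability for Gaussian measurements, but we do not estimate that probability.
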